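# Sharp sample complexities for the multi-copy Weyl–Heisenberg hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does each additional jointly measured copy help in learning a quantum state? We study this question for estimating all Weyl–Heisenberg amplitudes of $n$ qudits of dimension $d$ to precision $\varepsilon$, using measurements on $c$ copies at a time. Nöller, Tran, Gachechiladze and Kueng proved that $c<d$ costs $\Omega((4/3)^n)$ samples when $4\nmid d$, and left the other dimensions open. We show that for all fixed $d$ and $c$, and all $\varepsilon<1/4$, the sample complexity equals
$$\min_{m\mid d,\ m\le c}(d/m)^n\varepsilon^{-2m}$$
up to a factor $O(n)$. The task therefore has degree $d$ in every dimension, and each divisor of $d$ gives its own exponential transition. We then let $c$ grow. Unless $\varepsilon$ is exponentially small, the sample complexity is $\Theta(n\varepsilon^{-2d})$ for every $c$ from $d$ up to a constant multiple of $n/\varepsilon^2$. Throughout this range, no adaptive protocol beats generalized Bell sampling by more than a constant factor. General shadow tomography becomes available at the same scale $n/\varepsilon^2$.

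## Introduction

The cost of learning properties of a quantum state depends on how many copies can be measured together. The standard example is the list of all $n$-qubit Pauli operators. Their expectation values require exponentially many single-copy measurements, while Bell measurements on $O(n/\varepsilon^4)$ pairs reveal all their moduli [3, 4]. For arbitrary lists of observables, shadow tomography [2] is sample-efficient but uses much larger batches.

Chen, Cotler, Huang and Li [6] asked whether one more copy can give an exponential advantage beyond this example. Ye, Liu and Deng [7] answered the question with nonlinear properties. Nöller, Tran, Gachechiladze and Kueng [1] answered it with the Weyl–Heisenberg (WH) operators on $n$ qudits of dimension $d$. They estimate all WH amplitudes from $O(nd\log(d)\varepsilon^{-2d})$ samples with $d$-copy measurements. For $4\nmid d$, they show that fewer copies require $\Omega((4/3)^n)$ samples at fixed precision, with better bases for particular $d$.

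Three questions remain. The first, posed in [1], is whether the separation holds when $4\mid d$, or whether $d/2$ copies might then suffice. The second is the true cost below $d$ copies. The third is whether more than $d$ copies can reduce the steep factor $\varepsilon^{-2d}$.

We answer all three. The separation holds for every $d$. Below $d$ copies, the cost descends a staircase indexed by the divisors of $d$. Above $d$ copies, it stays on a plateau until the batch size is of order $n/\varepsilon^2$.

**Related work.** For qubits and fixed $c\ge2$, Chen, Gong and Ye [5] proved the lower bound $\Omega(\min\{2^n\varepsilon^{-2},\varepsilon^{-4}\})$. The closest subsequent work is by Subramanian, Kwon and Jiang [8], who study channels and obtain states as a special case. For prime $d$, their lower bound grows as the full Hilbert space dimension when $c<d$. It is $\Omega(c(d/(c\varepsilon))^{2d})$ when $d\le c=O(1/\varepsilon)$ and $n$ is large. The exponents for prime $d$ and fixed $c$ are thus due to them, and they also treat square-free $d$. Our bounds cover all dimensions. For $c\ge d$ they gain the factor $n$, remove the decay $c^{1-2d}$, and extend the range of $c$ from $1/\varepsilon$ to $n/\varepsilon^2$.

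King, Wan and McClean [9] proved hardness for one qudit of large prime dimension when $c\le1/(12\varepsilon)$. Li [10] proved that two-copy protocols need $\Omega(\varepsilon^{-4}\log L)$ samples for worst-case lists of $L$ Pauli strings. That paper also derives batch-size lower bounds for worst-case lists of general observables, using the construction of [1]. Our plateau holds for the full WH list in each fixed dimension, including qubits, and determines the cost at every batch size in its range.

**Outline.** Section 1 states the results and Section 2 fixes notation. Sections 3 and 4 give the lower bounds for fixed and growing $c$. Section 5 gives the matching protocols. Longer proofs are in the Appendix.

## 1. Summary of results

**Definition 1.** A *$c$-copy protocol* repeatedly applies a POVM to at most $c$ fresh copies of the unknown state. Batch sizes and POVMs may depend on all earlier outcomes, and only classical information is kept between batches. We write $N(n,d,c,\varepsilon)$ for the least worst-case total number of copies with which such a protocol solves WH amplitude estimation (Task 1 below).

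**Definition 2** (following [1])**.** A task has *degree $c$* if no $(c-1)$-copy protocol solves it with polynomially many samples, while some $c$-copy protocol does so with polynomial-size circuits and polynomial classical time per requested estimate.

**Result 3 (staircase).** *Fix $d\ge2$ and $c\ge1$. Let $n$ be sufficiently large and $0<\varepsilon<1/4$. With constants depending only on $d$ and $c$:*

*(i) We have*
$$\Omega(R)\le N(n,d,c,\varepsilon)\le O(nR),\qquad R:=\min_{k\mid d,\ k\le c}\left(\frac dk\right)^n\varepsilon^{-2k}.$$
*Moreover, WH amplitude estimation has degree $d$ for every $d\ge2$.*

*(ii) Let $m$ be the largest divisor of $d$ with $m\le c$. If $m^3>d$, there is $\alpha>0$ such that, for $\varepsilon\ge2^{-\alpha n}$,*
$$N(n,d,c,\varepsilon)=\Theta\big(n\,(d/m)^n\varepsilon^{-2m}\big).$$

Part (ii) applies to $c=d-1$ for every composite $d$. If $p$ is the smallest prime factor of $d$, the last copy reduces the cost from $\Theta(np^n\varepsilon^{-2d/p})$ to $\Theta(n\varepsilon^{-2d})$. This settles every case left open in [1], with both sides of the transition determined up to constants.

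**Result 4 (plateau).** *Fix $d\ge2$. There is $\alpha>0$ such that, for sufficiently large $n$ and $2^{-\alpha n}\le\varepsilon<1/4$,*
$$N(n,d,c,\varepsilon)=\Theta(n\varepsilon^{-2d})\qquad\text{whenever}\qquad d\le c\le\alpha n/\varepsilon^2 .$$
*All constants depend on $d$ alone.*

This range of $c$ is optimal up to a constant. Any $L$ Hermitian observables of norm at most one can be estimated to error $\varepsilon$, at constant confidence, from $O(\varepsilon^{-2}\log^2L)$ copies in batches of size $O(\varepsilon^{-2}\log L)$ [11, 12]; see [10, Table 2] for the batch size. Apply this to the real and imaginary parts of the WH operators. It gives $N=O(n^2/\varepsilon^2)$ for some $c=O(n/\varepsilon^2)$, which lies below the plateau once $\varepsilon^{2d-2}=o(1/n)$. Our proofs do not use this cited result.

For $d=4$, the smallest open case in [1], and $\varepsilon\ge2^{-\alpha n}$, the picture is as follows.

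| Copies per measurement | Sample complexity |
|---|---|
| $c=1$ | $4^n\varepsilon^{-2}$, up to a factor $O(n)$ |
| $c=2,3$ | $\Theta(n2^n\varepsilon^{-4})$ |
| $4\le c\le\alpha n/\varepsilon^2$ | $\Theta(n\varepsilon^{-8})$ |
| $c\ge Cn/\varepsilon^2$ | $O(n^2\varepsilon^{-2})$, by [11, 12] |

## 2. Preliminaries and notation

### Notation

Put $D=d^n$, $\omega=e^{2\pi i/d}$ and $G=\mathbb Z_d^n\times\mathbb Z_d^n$. The symbol $\mathbb E_x$ denotes the uniform average over $G$, and $\tau$ denotes the normalized trace. Logarithms are natural, and $[b]=\{1,\dots,b\}$. For an integer $t$, let
$$q(t)=d/\gcd(t,d),\qquad G[t]=\{x\in G:tx=0\}.$$
The subgroup $G[t]$ has density $q(t)^{-2n}$ in $G$.

As in [1], POVMs have finitely many outcomes. For a POVM $M=\{M_s\}$, discard zero effects and put $p_s=\tau(M_s)$ and $\sigma_s=M_s/\operatorname{Tr}M_s$. Then $\sum_sp_s\operatorname{Tr}(\sigma_sY)=\tau(Y)$ for every operator $Y$. We use the seminorm
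$$\|Y\|_M:=\Big(\sum_sp_s|\operatorname{Tr}(\sigma_sY)|^2\Big)^{1/2}\le\tau(Y^\dagger Y)^{1/2}.\tag{1}$$
We have $\|Y\otimes I\|_M=\|Y\|_{M'}$, where the POVM $M'$ is the normalized partial trace of $M$. Registers on which an operator acts trivially can therefore be ignored.

### The Weyl–Heisenberg operators

Let $X|k\rangle=|k+1\rangle$ and $Z|k\rangle=\omega^k|k\rangle$. For $x=(x_1,x_2)\in G$, let $W_x=\bigotimes_{i=1}^nX^{x_{1,i}}Z^{x_{2,i}}$. With $\beta(x,y)=x_2\cdot y_1$ and $[x,y]=\beta(x,y)-\beta(y,x)$,
$$W_xW_y=\omega^{\beta(x,y)}W_{x+y}=\omega^{[x,y]}W_yW_x.\tag{2}$$
Thus $W_x^\dagger$ equals $W_{-x}$ up to a phase. Also $\tau(W_x)=0$ for $x\ne0$, and $t[x,\cdot\,]$ vanishes identically exactly when $x\in G[t]$. These facts hold for every $d$.

**Task 1 (WH amplitude estimation [1]).** Given copies of an arbitrary $n$-qudit state $\rho$, estimate $|\operatorname{Tr}(W_x\rho)|$ for all $x\in G$. With probability at least $2/3$, every estimate must be within $\varepsilon$.

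## 3. Amplitude estimation is $(d-1)$-copy hard in every dimension

We use learning trees [4, 5] and essentially the hard states of [1]. To obtain the factor $n$, we ask the learner to locate the planted operator.

Let $\eta=\min\{3\varepsilon,1/2\}$, so that $\eta>2\varepsilon$. For $x\ne0$, put $H_x=\theta_xW_x+\bar\theta_xW_x^\dagger$. Here $\theta_x=1$ unless $2x=0$, in which case $\theta_x$ is a phase that makes $\theta_xW_x$ Hermitian. Put $H_0=0$, and define the states
$$\rho_x=(I+\eta H_x)/D.$$

**Task 2 (identification).** Given copies of $\rho_x$ for a uniformly random $x\in G$, output a list of at most two elements that contains $x$ with probability at least $2/3$.

**Lemma 5.** *A protocol for Task 1 solves Task 2.*

*Proof.* For $y\neq0$, the amplitude of $W_y$ in $\rho_x$ is at least $\eta$ if $y=\pm x$, and is zero otherwise. Output the nonzero $y$ whose estimates exceed $\varepsilon$. If there are none, or more than two, output $\{0\}$. ∎

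Set
$$\Delta_x=(I+\eta H_x)^{\otimes c}-I,\qquad\chi_M(x)=\|\Delta_x\|_M.$$
Outcome $s$ has probability $p_s(1+\operatorname{Tr}\sigma_s\Delta_x)$ on $\rho_x^{\otimes c}$. So $\chi_M(x)^2$ is the $\chi^2$-divergence from the outcome distribution of the maximally mixed state.

Consider a protocol for Task 2 with $T$ rounds. Fix its internal randomness without lowering its success probability, and pad every batch to $c$ copies. We use the following notation.

- $\chi_t$ is the function $\chi_M$ for the POVM of round $t$. It depends on the first $t-1$ outcomes.
- $L_t(x)$ is the likelihood ratio of the first $t$ outcomes under $\rho_x$ relative to $I/D$.
- $\mathbb P$ is the joint law of $x$ and the outcomes. Under $\mathbb P_0$, $x$ is still uniform but the outcomes come from $I/D$. The corresponding expectations are $\mathbb E$ and $\mathbb E_0$.

**Lemma 6.** *Let $20<K\le D^2/20$. Let $\nu=\nu(x)$ be the first $t$ with $L_t(x)>K$, or $\infty$ if there is none. Then*
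$$\mathbb P\Big[\sum_{t\le\min(\nu,T)}\log(1+\chi_t(x)^2)\ge\log(K/20)\Big]\ge\frac12.\tag{3}$$
*If $h\ge0$ depends only on $x$ and the first $t-1$ outcomes, then*
$$\mathbb E[1_{t\le\nu}\,h]=\mathbb E_0[1_{t\le\nu}L_{t-1}h]\le K\,\mathbb E_0[h].\tag{4}$$

*Proof.* Equation (4) is a change of measure, since $L_{t-1}\le K$ when $t\le\nu$. Likewise, the probability that the list contains $x$ and $L_T(x)\le K$ is at most $2K/D^2\le1/10$. Hence $\mathbb P[\nu\le T]\ge2/3-1/10$.

Under $\mathbb P$, the process $L_t/\prod_{i\le t}(1+\chi_i^2)$ is a nonnegative martingale with mean one. By the maximal inequality, it ever exceeds $20$ with probability at most $1/20$. Evaluating it at $t=\nu$ proves (3). ∎

It remains to bound $\chi_M$. For $a\in\{0,\pm1\}^c$, let $|a|$ be the number of nonzero entries, and put $W_{a,x}=\bigotimes_{i=1}^cW_{a_ix}$. Expanding $\Delta_x$ gives
$$\chi_M(x)\le\sum_{a\ne0}\eta^{|a|}\|W_{a,x}\|_M.\tag{5}$$
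Ref. [1] controls such terms by an explicit norm computation, which is where $4\nmid d$ enters. We use instead that $x\mapsto W_{a,x}$ is a projective representation of $G$. By (2), its multiplier is $\omega^{|a|\beta(x,y)}$, whatever the signs in $a$.

**Proposition 7.** *Let unitaries $V(x)$ satisfy $V(x)V(y)=\omega^{j\beta(x,y)}V(x+y)$. For every POVM $M$ there is a function $\phi$, constant on cosets of $G[j]$, such that*
$$\|V(x)\|_M^2\le\phi(x),\qquad\mathbb E_x\phi(x)=q(j)^{-n}.$$

*Proof.* The operators $\omega^kV(x)$ form a finite group. Decompose the space into orthogonal irreducible subspaces, and consider one of dimension $\ell$.

If $x\in G[j]$, then $V(x)$ is central and acts on this subspace as a phase. Otherwise $V(x)$ is conjugate within the group to a nontrivial multiple of itself, so its restriction is traceless. Character orthogonality gives $\ell^2q(j)^{-2n}=1$. Schur orthogonality then gives
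$$\mathbb E_x|\langle\psi|V(x)|\psi\rangle|^2=1/\ell=q(j)^{-n}$$
for every unit vector $\psi$ in the subspace. The function being averaged is constant on cosets of $G[j]$.

Each $\operatorname{Tr}(\sigma_sV(x))$ is a convex combination of such matrix elements, with weights independent of $x$. Apply Jensen's inequality and average over $s$. ∎

**Theorem 8.** *(a) If $D\ge35$ and $0<\varepsilon<1/4$, then $N(n,d,c,\varepsilon)\ge R/(120\cdot49^c)$.*

*(b) Under the hypotheses of Result 3(ii), $N(n,d,c,\varepsilon)=\Omega(n(d/m)^n\varepsilon^{-2m})$.*

*Proof of (a).* For $a\ne0$, the number $k=\gcd(|a|,d)$ divides $d$ and satisfies $k\le|a|\le c$. Therefore
$$\eta^{|a|}q(|a|)^{-n/2}\le3^{|a|}\varepsilon^k(k/d)^{n/2}\le3^{|a|}R^{-1/2}.$$
Since $\sum_a3^{|a|}=7^c$, equation (5) and Proposition 7 give $\mathbb E_x\chi_M(x)^2\le49^c/R$ for every $M$. A protocol using $N$ copies has at most $N$ rounds. Lemma 6 with $K=60$ now yields $\tfrac12\log3\le60N\cdot49^c/R$. ∎

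Part (b) is proved in Appendix B.1.

## 4. More than $d$ copies do not help below the shadow tomography scale

For large $c$, the triangle inequality (5) is too wasteful. Its coefficients sum to $(1+2\eta)^c-1$, which grows exponentially in $c\varepsilon$. It also treats all terms with $d\mid|a|$ as jointly measurable, although most overlapping ones are not. The next proposition repairs both losses.

**Proposition 9.** *Suppose that $c\le B^{1/24}$, and that $q(t)^n\ge B$ for every integer $t$ with $|t|\le c$ and $d\nmid t$. For every POVM $M$ on $c$ copies, there is a function $r\ge0$ with*
$$\chi_M(x)\le\chi_*+r(x),\qquad\mathbb E_xr(x)^2\le16B^{-1/192}e^{5000c\varepsilon^2}.$$
*Here $\chi_*=0$ if $c<d$, and otherwise $\log(1+\chi_*^2)=2c(50\varepsilon)^{2d}/d$.*

The proof is in Appendix B.2. The main term is uniform in $x$, and it is linear in $c$ on the logarithmic scale used in Lemma 6. The remainder grows with $c\varepsilon^2$ rather than $c\varepsilon$.

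**Theorem 10.** *There are absolute constants $\gamma,B_0>0$ with the following property. Let $m_*$ be the largest proper divisor of $d$ with $m_*\le c$, and put $B=(d/m_*)^n$. If $B\ge B_0$, $0<\varepsilon<1/4$ and $c\le\gamma\varepsilon^{-2}\log B$, then*
$$N(n,d,c,\varepsilon)\ge\begin{cases}B^\gamma,&c<d,\\[2pt]\min\{B^\gamma,\ \gamma d\,(50\varepsilon)^{-2d}\log B\},&c\ge d.\end{cases}$$

*Proof.* Take $\gamma=10^{-7}$, and consider a protocol using $N<B^\gamma$ copies. Replace $c$ by $\min(c,N)$, keeping $B$ unchanged. The hypotheses of Proposition 9 then hold.

Merge consecutive batches greedily while their total size is at most $c$. The size of the next batch is determined by earlier outcomes, so each merged group is one POVM on $c$ copies. Any two consecutive groups use more than $c$ copies. We may therefore take $T\le2N/c+1\le3N/c$.

Apply Lemma 6 with $K=B^{1/800}$, using
$$\log(1+\chi_M^2)\le2\log(1+\chi_*^2)+2r^2.$$
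This gives
$$\tfrac12\log(K/20)\le1_{c\ge d}\,\frac{12N(50\varepsilon)^{2d}}d+96\,B^{\gamma+1/800+5000\gamma-1/192}.$$
The last exponent is negative. For large $B_0$, the first term on the right must therefore be at least $(\log B)/2000$. This is impossible for $c<d$, and gives the stated bound for $c\ge d$. ∎

Since $B\ge2^n$, the lower bound in Result 4 follows, for example with $\alpha=\gamma/(4d)$.

Theorem 10 is also uniform in $d$. For prime $d$ and $c<d$, it gives $N\ge D^\gamma$ up to $c=\gamma\varepsilon^{-2}\log D$. At $n=1$, this extends the range $c\le1/(12\varepsilon)$ of [9] to the order at which [11, 12] apply, although with a smaller power of $d$.

## 5. Every divisor of $d$ gives a matching protocol

Let $m\mid d$ and $q=d/m$. By (2), the operators $W_x^{\otimes m}$ and $W_y^{\otimes m}$ commute exactly when $[x,y]\equiv0\pmod q$. So $m$ copies reduce the commutation relations from modulus $d$ to modulus $q$.

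We choose a random commuting family as follows. For each prime power $p^e$ in the factorization of $q$, independently draw a uniform symmetric $n\times n$ matrix $J$ over $\mathbb Z_{p^e}$. With equal probability, let $\Lambda_p$ be $\{(u,Ju)\}_u$ or $\{(Ju,u)\}_u$. The form $[\cdot,\cdot]$ vanishes on either subgroup.

Let $\Lambda$ consist of all $x\in G$ whose reduction modulo each $p^e$ lies in $\Lambda_p$. For $q=1$, this means $\Lambda=G$. In each round, draw a fresh $\Lambda$ and jointly measure all $W_x^{\otimes m}$ with $x\in\Lambda$ on $\rho^{\otimes m}$.

### Sample complexity

Every vector over $\mathbb Z_{p^e}$ is a multiple of a vector $(u,v)$ with a unit coordinate. Say this coordinate is $u_1$; the other cases are symmetric. Then $Ju$ is uniform: the entries $J_{i1}$ with $i>1$ randomize its last $n-1$ coordinates, and $J_{11}$ randomizes the first. So the vector lies in $\Lambda_p$ with probability at least $p^{-en}/2$. Consequently
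$$\Pr[x\in\Lambda]\ge\pi_0:=2^{-\ell}q^{-n},$$
where $\ell$ is the number of distinct prime factors of $q$.

By the Chernoff bound, a given $x$ is measured in at least $T\pi_0/2$ of $T$ rounds, except with probability $e^{-T\pi_0/8}$. Conditional on the chosen families, its outcomes are independent, have modulus one, and have mean $\operatorname{Tr}(W_x\rho)^m$. Let $z_x$ be their average. Hoeffding's inequality for real and imaginary parts and a union bound give
$$\max_x|z_x-\operatorname{Tr}(W_x\rho)^m|\le\varepsilon^m,$$
except with probability $5D^2\exp(-T\pi_0\varepsilon^{2m}/8)$. We output $|z_x|^{1/m}$. This is $\varepsilon$-accurate because $|a^{1/m}-b^{1/m}|\le|a-b|^{1/m}$ for $a,b\ge0$.

### Quantum circuit complexity

For $m=d$, this is the generalized Bell protocol of [1], which works in every dimension. At each site it measures $Z^{\otimes d}$ and $X^{\otimes d}$. The first measurement takes $d$ controlled shifts into an ancilla, and the second is its Fourier conjugate. A round therefore uses $O(dn)$ qudit gates. The outcome for any requested $x$ is a product of powers of the recorded outcomes.

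We have shown the following.

**Theorem 11.** *For every $m\mid d$, a nonadaptive $m$-copy protocol solves Task 1 with*
$$O\big(m2^\ell\,(d/m)^n\varepsilon^{-2m}\,n\log d\big)$$
*copies, where $\ell$ counts the distinct prime factors of $d/m$. For $m=d$ it is efficient in the sense of Definition 2.*

Theorems 8, 10 and 11 together prove Results 3 and 4.

## 6. Conclusion and outlook

WH amplitude estimation has degree $d$ for every $d$. At fixed precision, its exponential rate below $d$ copies is set by the largest available divisor of $d$. From $d$ copies up to order $n/\varepsilon^2$, generalized Bell sampling is optimal up to constants. Appendix A shows that these conclusions persist when phases must also be estimated.

Some gaps remain. A factor $n$ separates our fixed-$c$ bounds when $m^3\le d$, which includes single-copy protocols, and when $\varepsilon$ is exponentially small. We do not determine the dependence on growing $c$ at exponentially small $\varepsilon$. The constants in Theorem 10 have not been optimized, and it would be interesting to know whether the plateau ends at a sharp multiple of $n/\varepsilon^2$.

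## Appendix

Appendix A treats phases. Appendix B proves Theorem 8(b) and Proposition 9, using two elementary lemmata from Appendix C.

## A. Extension to full WH tomography

**Corollary A.1.** *The sample bounds in Results 3 and 4 also hold for estimating the complex numbers $\operatorname{Tr}(W_x\rho)$.*

*Proof.* The lower bounds follow by taking moduli. For $m=1$, Section 5 already estimates the complex values. For $m\ge2$, we use the mimicking-state method of [1, 5, 13] with the conjugate measurement of [9].

Obtain amplitude estimates $a_x$ with error $\varepsilon/5$. Choose any known state $\sigma$ whose amplitudes are all within $\varepsilon/5$ of these estimates. Such a state exists, because $\rho$ is one.

If $a_x\le4\varepsilon/5$, output zero. For every other $x$ we have $|\operatorname{Tr}(W_x\sigma)|\ge3\varepsilon/5$. The operators $W_x\otimes\overline{W_x}$ commute. Measuring them on $O(\varepsilon^{-4}n\log d)$ copies of $\rho\otimes\bar\sigma$ estimates every product $\operatorname{Tr}(W_x\rho)\overline{\operatorname{Tr}(W_x\sigma)}$ to error $3\varepsilon^2/5$. Dividing by the known factor gives error at most $\varepsilon$.

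Run both stages with failure probability $1/6$. Since $m\ge2$, the cost of the first stage dominates. ∎

We claim no computational efficiency for finding $\sigma$.

## B. Proofs deferred from the main text

### B.1 Proof of Theorem 8(b)

Put $q=d/m$. The hypothesis says $q<m^2$, so $m\ge2$. Choose a constant $\lambda>1$ with
$$\lambda^4q<m^2,\qquad\lambda^2\le m/(m-1).$$
Set $K=\lambda^n$, and choose $\alpha$ so that $\varepsilon^{-2m}\le K$. Lemma 6 applies for large $n$. We may assume $T\le nq^nK$, since otherwise the claim already holds.

**Splitting the divergence.** By (5), Cauchy–Schwarz and Proposition 7,
$$\chi_t^2\le3^c\sum_{a\ne0}\eta^{2|a|}\phi_a=h_t+h_t'.$$
Here $h_t$ collects the terms with $\gcd(|a|,d)=m$. In all other terms the gcd is at most $m-1$. So $h_t$ is constant on cosets of $G[m]$, and
$$\mathbb E_xh_t\le9^c\eta^{2m}q^{-n},\qquad\mathbb E_xh'_t\le9^cK^{-2}q^{-n}.$$

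**Likelihood does not concentrate on a coset.** For a coset $C$ of $G[m]$, which has $m^{2n}$ elements, define
$$w_t(C)=m^{-2n}\sum_{y\in C}L_{\min(t,\nu(y))}(y).$$
This is a $\mathbb P_0$-martingale starting at one. Its increment at outcome $s$ is $\operatorname{Tr}(\sigma_s\Gamma)$, where
$$\Gamma=m^{-2n}\sum_{y\in C}1_{t\le\nu(y)}L_{t-1}(y)\Delta_y.$$
The quantity $\tau(\Delta_y\Delta_z)=(1+\eta^2\tau(H_yH_z))^c-1$ vanishes unless $z=\pm y$, and its modulus is at most $2^c$. By (1), the conditional variance of an increment is at most $2^{c+1}K^2m^{-2n}$.

Let $\mu$ be the first $t$ with $w_t(x+G[m])>2$, or $\infty$ if there is none. By (4) and Kolmogorov's maximal inequality for martingales,
$$\mathbb P[\mu<\min(\nu,T)]\le K\,\mathbb P_0[\mu<T]\le2^{c+1}TK^3m^{-2n}\le2^{c+1}n\left(\frac{\lambda^4q}{m^2}\right)^n.$$
For large $n$ this is at most $1/4$.

**Conclusion.** Combining the last bound with (3) gives
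$$\tfrac14\log(K/20)\le\sum_{t\le T}\mathbb E\big[1_{t\le\min(\mu,\nu)}(h_t+h'_t)\big].$$
Both $h_t$ and $\mu$ depend on $x$ only through its coset. Changing measure and averaging over that coset gives
$$\mathbb E[1_{t\le\min(\mu,\nu)}h_t]\le\mathbb E_0[1_{t\le\mu}w_{t-1}h_t]\le2\,\mathbb E_0h_t.$$
By (4), the term containing $h_t'$ is at most $9^cK^{-1}q^{-n}\le9^c\varepsilon^{2m}q^{-n}$. Each round therefore contributes $O(\varepsilon^{2m}q^{-n})$, while $\log(K/20)=\Omega(n)$. The number of copies is at least the number of rounds. ∎

### B.2 Proof of Proposition 9

We assume the hypotheses of the proposition throughout. Taking $t=1$ shows that $B\le D$.

The first lemma says that a general measurement extracts little more from a sum of representations than it could from a commuting subfamily.

**Lemma B.1.** *Let $V_1,\dots,V_A$ be ordinary unitary representations of $G$ on one space. Suppose that for all $a\ne a'$:*

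1. *$V_a(x)V_{a'}(y)=\omega^{t[x,y]}V_{a'}(y)V_a(x)$ for some integer $t=t(a,a')$ with $|t|\le c$;*
2. *$\tau(V_a(x)^\dagger V_{a'}(x))=0$ for all $x\ne0$.*

*Call $a,a'$ compatible if $d\mid t$, and let $\kappa$ be the largest size of a pairwise compatible set. For every POVM $M$, there is $r\ge0$ with*
$$\Big\|\sum_aV_a(x)\Big\|_M\le\sqrt\kappa+r(x),\qquad\mathbb E_xr(x)^2\le12A^3B^{-1/2}.$$

*Proof.* Write $V_a(x)=\sum_uu(x)P^a_u$, where $u$ ranges over the characters of $G$ and the $P_u^a$ are the spectral projectors. Put $\zeta=B^{-1/2}$.

Let $a,a'$ be incompatible. The operator $V_{a'}(y)$ multiplies the character of $V_a$ by $\omega^{t[\cdot,y]}$. Hence $P_u^aV_{a'}(y)P_u^a=0$ unless $y\in G[t]$. Since $P_v^{a'}=\mathbb E_y\overline{v(y)}V_{a'}(y)$,
$$\|P_u^aP_v^{a'}\|^2=\|P_u^aP_v^{a'}P_u^a\|\le q(t)^{-2n}\le\zeta^4.$$

Fix an outcome $s$. Call $u$ *heavy for $a$* if $\operatorname{Tr}(\sigma_sP_u^a)\ge\zeta$. There are at most $1/\zeta$ such characters. Let $Q_{a,s}$ be the sum of their projectors. These projectors commute for compatible pairs. For incompatible pairs, their product has at most $1/\zeta$ block rows and columns, with blocks of norm at most $\zeta^2$. Thus
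$$\|Q_{a,s}Q_{a',s}\|\le\zeta.\tag{6}$$

By Parseval's identity, $\mathbb E_x|\operatorname{Tr}\sigma_sV_a(x)(I-Q_{a,s})|^2\le\zeta$. The characters that are not heavy therefore contribute at most $r_1(x)$ to the seminorm, where $\mathbb E_xr_1^2\le A^2\zeta$.

For the heavy characters, use $|\operatorname{Tr}\sigma F|^2\le\operatorname{Tr}\sigma F^\dagger F$. The square of their contribution is at most $\sum_{a,a'}h_{aa'}(x)$, where
$$h_{aa'}(x)=\sum_sp_s\operatorname{Tr}\big(\sigma_sV_a(x)^\dagger Q_{a,s}Q_{a',s}V_{a'}(x)\big).$$
The diagonal terms sum to at most $\kappa+4A^3\zeta$, by (6) and Lemma C.1. Each incompatible term has modulus at most $\zeta$.

For compatible $a\ne a'$, expand $h_{aa'}(x)=\sum_w\hat h(w)w(x)$ in characters. The coefficient $\hat h(w)$ is a sum of terms $p_s\operatorname{Tr}(\sigma_sP_u^aP_v^{a'})$ over outcomes and heavy pairs with $\bar uv=w$. All such terms are nonnegative, heavy or not, because the projectors commute. Dropping the restriction to heavy pairs and using assumption 2,
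$$0\le\hat h(w)\le\sum_{\bar uv=w}\tau(P_u^aP_v^{a'})=\mathbb E_x\overline{w(x)}\,\tau(V_a(x)^\dagger V_{a'}(x))=D^{-2}.$$
Parseval's identity gives $\mathbb E_x|h_{aa'}|\le1/D\le\zeta$.

The heavy contribution is therefore at most $\sqrt\kappa+r_2(x)$, where
$$r_2^2=4A^3\zeta+\sum_{a\ne a'}|h_{aa'}|$$
has mean at most $5A^3\zeta$. Take $r=r_1+r_2$. ∎

Now take $j$ disjoint blocks of $b$ copies each, with $jb\le c$, and signs $\xi_i=\pm1$. Write $(i,l)$ for copy $l$ of block $i$. A *block product* is an operator
$$Y(x)=\prod_{i=1}^j\sum_{l=1}^bW_{\xi_ix}^{(i,l)}=\sum_{a\in[b]^j}V_a(x),\qquad V_a(x)=\prod_{i=1}^jW^{(i,a_i)}_{\xi_ix}.$$

**Lemma B.2.** *For every block product and POVM, there is $r\ge0$ such that, for $x\ne0$,*
$$\|Y(x)\|_M\le1_{d\mid j}\,2^{j/2}b^{j/(2d)}+r(x),\qquad(\mathbb E_xr^2)^{1/2}\le4(2b)^{j/2}B^{-1/384}.$$

*Proof.* Each $V_a$ has multiplier $\omega^{j\beta}$. Assumption 1 of Lemma B.1 holds with $t=j-\operatorname{dist}(a,a')$, where $\operatorname{dist}$ is Hamming distance. Assumption 2 holds because some copy is acted on by exactly one of $V_a$ and $V_{a'}$.

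*Case 1: $b^j\le B^{1/12}$.* If $d\nmid j$, Proposition 7 gives
$$(\mathbb E_x\|Y\|_M^2)^{1/2}\le b^jB^{-1/2}\le B^{-5/12}.$$
If $d\mid j$, the $V_a$ are ordinary representations. In a compatible set all distances are divisible by $d$, so $\kappa\le2^jb^{j/d}$ by Lemma C.2. Lemma B.1 gives the claim with $\mathbb E_xr^2\le12B^{-1/4}$.

*Case 2: $b^j>B^{1/12}$.* There are now too many terms to apply Lemma B.1 directly. We remove most blocks by pairing the measurement with its complex conjugate.

Let $k<j$ be the largest integer with $b^k\le B^{1/12}$. Since $b\le B^{1/24}$, we have $b^k\ge B^{1/24}$. Write $Y=U\otimes U'$, where $U$ is the product over the first $k$ blocks. Let $\Phi$ be the canonical maximally entangled unit vector on two copies of the space of $U'$. Then
$$M'_{ss'}=\langle\Phi|M_s\otimes\overline{M_{s'}}|\Phi\rangle$$
is a POVM on two copies of the space of $U$. It does not depend on $x$. Both marginals of the distribution $\tau(M'_{ss'})$ equal $(p_s)$.

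Fix $x\ne0$, and put
$$g_s=\operatorname{Tr}(\sigma_sY),\qquad F=\sum_s\bar g_s\,\tau_1\big(M_s(U\otimes I)\big),$$
where $\tau_1$ is the normalized partial trace over the first $k$ blocks. We have $\|Y\|_M^2=\tau(FU')$ and $\tau(U'^\dagger U')=b^{j-k}$. Hence
$$\|Y\|_M^4\le b^{j-k}\tau(FF^\dagger).\tag{7}$$
Two applications of Cauchy–Schwarz give
$$\begin{aligned}\tau(FF^\dagger)=\langle\Phi|F\otimes\bar F|\Phi\rangle&=\sum_{s,s'}\bar g_sg_{s'}\,\tau\big(M'_{ss'}(U\otimes\bar U)\big)\\&\le\Big(\sum_sp_s|g_s|^4\Big)^{1/2}\|U\otimes\bar U\|_{M'}.\end{aligned}\tag{8}$$
Moreover,
$$\sum_sp_s|g_s|^4\le\tau((Y^\dagger Y)^2)\le(3b^2)^j.\tag{9}$$
For the last inequality, the trace factorizes over blocks. In each block, a term vanishes if some copy occurs exactly once, and at most $3b^2$ terms remain.

The operator $U\otimes\bar U$ is a sum of $A=b^{2k}\le B^{1/6}$ terms $V_a\otimes\overline{V_{\tilde a}}$, with $a,\tilde a\in[b]^k$. These are ordinary representations, because their multipliers cancel. They satisfy both assumptions of Lemma B.1, with
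$$t=\operatorname{dist}(\tilde a,\tilde a')-\operatorname{dist}(a,a').$$
In a compatible set, the words $a$ that share a given $\tilde a$ have distances divisible by $d$. Since $d\ge2$, Lemma C.2 gives $\kappa\le b^k\cdot2^kb^{k/2}$. Lemma B.1 therefore yields
$$\mathbb E_x\|U\otimes\bar U\|_{M'}\le2^{k/2}b^{3k/4}+\sqrt{12}\le5\cdot2^{k/2}b^{3k/4}.$$
Combining this with (7)–(9),
$$\mathbb E_x\big[1_{x\ne0}\|Y\|_M^4\big]\le5\cdot6^{j/2}b^{2j-k/4}\le5(2b)^{2j}B^{-1/96}.$$
Take $r=1_{x\neq0}\|Y\|_M$ and use $(\mathbb E_xr^2)^{1/2}\le(\mathbb E_xr^4)^{1/4}$. ∎

*Proof of Proposition 9.* Since $\chi_M(0)=0$, we may assume $x\ne0$. Write
$$\Delta_x=\sum_{j=1}^c\eta^je_j(x),\qquad e_j(x)=\sum_{S\subseteq[c],\,|S|=j}\ \prod_{l\in S}H_x^{(l)}.$$
We use the standard decoupling by random blocks. Put $b=\lfloor c/j\rfloor$, and choose $j$ disjoint blocks of size $b$ uniformly at random. By symmetry,
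$$e_j(x)=\binom cjb^{-j}\ \mathbb E_{\rm blocks}\prod_{i=1}^j\sum_{l=1}^bH_x^{(i,l)}.$$
Each product on the right is a sum of $2^j$ block products, with coefficients of modulus one. Also $\binom cj\le(2eb)^j$. So $\|e_j(x)\|_M$ is at most $(4e)^j$ times an average of seminorms of block products, with weights independent of $x$.

Apply Lemma B.2 and the triangle inequality. Since $4\sqrt2e\,\eta\le50\varepsilon$, we obtain
$$\chi_M(x)\le\sum_{1\le k\le c/d}\left(\frac{c(50\varepsilon)^{2d}}{kd}\right)^{k/2}+r(x),$$
where
$$(\mathbb E_xr^2)^{1/2}\le4B^{-1/384}\sum_{j\ge1}\left(\frac{c(50\varepsilon)^2}j\right)^{j/2}.$$
The first sum is empty when $c<d$. For $y\ge0$, Cauchy–Schwarz and $k^k\ge k!$ give
$$\Big(\sum_{k\ge1}(y/k)^{k/2}\Big)^2\le\sum_{k\ge1}(2y/k)^k\le e^{2y}-1.$$
Applying this to both sums proves the proposition. ∎

## C. Technical lemmata

**Lemma C.1.** *Let $Q_1,\dots,Q_A$ be projectors, with each pair declared compatible or incompatible. Suppose that compatible pairs commute, that incompatible pairs satisfy $\|Q_aQ_{a'}\|\le\zeta$, and that pairwise compatible sets have size at most $\kappa$. Then $\|\sum_aQ_a\|\le\kappa+4A^3\zeta$.*

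*Proof.* The map $\mathcal D_i(Y)=Q_iYQ_i+(I-Q_i)Y(I-Q_i)$ is a contraction in operator norm. It satisfies $Y-\mathcal D_i(Y)=(2Q_i-I)(Q_iY-YQ_i)$, so it moves each $Q_a$ by at most $2\zeta$. A composition of at most $A$ such maps moves $Q_a$ by at most $2A\zeta$.

Measure the projectors in order on an arbitrary state $\sigma$. Test $a$ accepts with probability at least $\operatorname{Tr}(\sigma Q_a)-2A\zeta$. Incompatible tests $a<a'$ both accept with probability at most
$$\|Q_a\,\mathcal D_{a+1}\cdots\mathcal D_{a'-1}(Q_{a'})\,Q_a\|\le3A\zeta.$$
The number of accepting tests is at most $\kappa$ plus the number of incompatible accepting pairs. Taking expectations gives
$$\sum_a\operatorname{Tr}(\sigma Q_a)\le\kappa+\tfrac32A^3\zeta+2A^2\zeta\le\kappa+4A^3\zeta.\qquad∎$$

**Lemma C.2** (a weak form of Delsarte's bound [14])**.** *A subset of $[b]^j$ whose pairwise Hamming distances are all divisible by $d$ has at most $2^jb^{\lfloor j/d\rfloor}$ elements.*

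*Proof.* Let $k=\lfloor j/d\rfloor$. For $a$ in the subset, put $f_a(z)=\prod_{i=1}^k(\operatorname{dist}(a,z)-id)$. This function is nonzero at $a$ and vanishes at every other element of the subset, so the $f_a$ are linearly independent. Each is a sum of functions depending on at most $k$ coordinates. The span of all such functions has dimension at most $\binom jkb^k\le2^jb^k$. ∎
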